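# Convex Bandits with Stochastic Delayed Feedback: Delay Costs the Fourth Root of the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

In a stochastic convex bandit, a learner minimizes an unknown convex function from noisy evaluations. We study Lipschitz losses on the $d$-dimensional unit ball when each evaluation arrives after a random delay, or never. For finite-armed and linear bandits, the additive cost of delay does not grow with the number of arms or the dimension. We show that convex bandits behave differently, and we determine the cost up to a universal constant. Our algorithm does not know the delay distribution and has regret

$$\tilde O(d^{3/2}\sqrt T)+\mathrm{poly}(d)+O\big((d/\log d)^{1/4}\,\tau_{\rm med}\big),$$

where $\tau_{\rm med}$ is the median delay. No guarantee whose other terms are $\mathrm{poly}(d)\,\tilde O(\sqrt T)$ can have a delay coefficient of smaller order. More generally, if a factor $e^{O(k)}$ is allowed in the other terms, with $\log d\le k\le d$, then the optimal coefficient is $\Theta((d/k)^{1/4})$.

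## 1 Introduction

Bandit algorithms choose each action from the outcomes of earlier ones. In dose finding, advertising and parameter tuning, many further actions are taken before an outcome is reported, and some reports are lost. For stochastic problems with independent delays, the damage is usually small. With finitely many arms, regret increases by about one quantile of the delay (Lancewicki et al., 2021). For linear bandits, the increase is also free of the dimension (Schlisselberg et al., 2026).

Liu, Kang and Lee (2025) obtained an additive bound for Lipschitz bandits on a continuum. Their algorithm DLPP ends each phase once enough feedback has *arrived*. Every action played in phase $m$ is $O(2^{-m})$-optimal, so the waiting costs form a geometric series. However, DLPP explores a whole covering at once, and in the worst case its bound is informative only when $T$ is exponential in the dimension.

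Convexity removes this exponential dependence. Without delay, regret $\tilde O(d^{3/2}\sqrt T)$ is attainable, but the algorithms that attain it are highly sequential. Under a fixed delay $\tau\ge1$, the available guarantees are $O(\sqrt d\,T^{3/4}+\sqrt{\tau T})$ (Ryabchenko et al., 2026) and $\tilde O(d^{3/2}\sqrt{\tau T})$, obtained by interleaving independent copies. To our knowledge, it was open whether a $\mathrm{poly}(d)\sqrt T$ rate is compatible with a delay term independent of $T$, and whether such a term could be free of $d$.

We answer both questions by carrying the accounting of DLPP over to convex losses. Halving the error from $2r$ to $r$ now takes several waits, say $N(r)$, so one unit of delay costs $\sum_m 2^{-m}N(2^{-m})$. The largest terms of this series lie at an intermediate accuracy, near $d^{-1/4}$. Our contributions are the following.

- We give a Newton method that caches its feedback and rarely updates. It keeps the $\tilde O(d^{3/2}\sqrt T)$ rate and has a delay term independent of $T$ (Theorem 1).
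- We precede it with a phased search that lowers the delay coefficient to $O((d/k)^{1/4})$, at a one-time cost of $\mathrm{poly}(d)e^{O(k)}$ (Theorem 3).
- We prove a matching lower bound (Theorem 5). For long fixed delays and a range of horizons, this determines the minimax regret up to a universal constant (Corollary 6).

## 2 Related work

**Convex Bandits.** Agarwal et al. (2011) proved the first $\mathrm{poly}(d)\sqrt T$ bound in the stochastic setting. Lattimore and György (2023) obtained $\tilde O(d^{3/2}\sqrt T)$ without constraints, using a Gaussian version of the surrogate of Bubeck et al. (2017). Fokkema et al. (2024) handled constraints through a convex extension. The same rate is now known for adversarial losses (Bakhtiari et al., 2026). The estimators, the surrogate inequality and the extension behind Theorem 1 come from this line of work. We prove the versions that we need.

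**Bandits with Delayed Feedback.** Additive bounds go back to Joulani et al. (2013), and quantile bounds to Lancewicki et al. (2021). Yang et al. (2023) convert batched algorithms into delayed ones and pay for the delay in every batch. For a cutting-plane method, that accounting would leave a coefficient polynomial in $d$ and $\log T$. Wan et al. (2024) and Ryabchenko et al. (2026) treat adversarial convex losses, where the delay term must grow with $T$. Liu, Chen and Huang (2026) study Lipschitz bandits with arbitrary delays.

From Liu, Kang and Lee (2025) we take phases that end on received feedback, the scale-by-scale charge for waiting, and the use of a cache. Playing a current estimate while waiting also appears in Haghtalab et al. (2022), and rare updates in Abbasi-Yadkori et al. (2011).

**Parallel Convex Optimization.** Nemirovski (1994) studied how many rounds of parallel queries convex minimization requires. Duchi et al. (2012) reduced this number by randomized smoothing. Bubeck et al. (2019) reached accuracy $r$ in $\tilde O(d^{1/3}r^{-2/3})$ rounds by reweighting Gaussian samples. They also used a "wall" function to show that gradient descent is optimal for up to about $\sqrt{d/\log^3d}$ rounds. Carmon et al. (2020) developed acceleration with a ball oracle.

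Sections 5 and 6 build on these ideas. A bound that is tight up to constants needs versions of both directions without the logarithmic losses, valid for every batch size. We supply these.

## 3 Problem Settings and Preliminaries

Let $d\ge2$ and let $\mathcal A$ be the closed Euclidean unit ball in $\mathbb R^d$. The unknown loss $f:\mathcal A\to[0,1]$ is convex and $1$-Lipschitz. It has a minimizer $x^*$ and minimum $f^*$, and we write $\Delta(x)=f(x)-f^*$.

In round $t$ the learner plays $x_t\in\mathcal A$, which generates $y_t=f(x_t)+\epsilon_t$. The pair $(t,y_t)$ is revealed at the end of round $t+\tau_t$. The noises $\epsilon_t$ are i.i.d., centered and $1$-sub-Gaussian. The delays $\tau_t\in\{0,1,\dots\}\cup\{\infty\}$ are i.i.d. with an unknown law. Noises, delays and the learner's randomness are mutually independent. The regret and the delay quantiles are

$$R(T)=\sum_{t=1}^T\Delta(x_t),\qquad Q(p)=\inf\{n\ge0:\Pr(\tau_1\le n)\ge p\}.$$

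The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. The symbols $c$, $C$, $O$ and $\Theta$ involve only universal constants, while $\tilde O$ also hides logarithms. Ties are broken by fixed measurable rules. Both algorithms use the following two devices.

**Queries.** For $x\in\mathbb R^d$, put $s(x)=\max\{1,\|x\|\}$, $\Pi x=x/s(x)$ and

$$F(x)=s(x)f(\Pi x)+s(x)-1 .$$

This is a convex extension of $f$ (Lemma 8). To *query* $x$, we play $\Pi x$. When the feedback $y$ arrives, we record the answer

$$Y=s(x)y+s(x)-1=F(x)+s(x)\epsilon .$$

For a distribution $P$ on $\mathbb R^d$, let $\Delta(P)=\mathbb E_{X\sim P}\Delta(\Pi X)$.

**Requests.** A *request* consists of a distribution $P$, a size $b$, an integer spacing $h\ge1$ and a resting action $z\in\mathcal A$. It divides time into slots of $h$ rounds. The first round of each slot queries a fresh $X\sim P$, and the other rounds play $z$. The request ends with the first slot by whose end $b$ of its own queries have been answered. It returns the first $b$ answered pairs $(X,Y)$, with ties broken by round. All other feedback is ignored.

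## 4 A Horizon-Free Cost of Delay: Delayed Lazy Newton Algorithm

Our first algorithm samples from a Gaussian $\mathcal N(\mu,A^{-1})$ and adjusts it using gradient and Hessian estimates. Every change of the Gaussian forces a new wait, so changes must be rare. The algorithm proceeds in *runs* with doubling sample budgets $n$. For a sufficiently large universal constant $C_0$, a run uses

$$\ell=\ell_n=\lceil C_0\log(dn)\rceil,\qquad \lambda=\frac1{d\ell^5},\qquad \eta=\sqrt{d/n},\qquad K_n=d^2\ell^{12}.$$

**Lazy Update Mechanism:** Estimates accumulate in a cache $W=(w,\sqrt\lambda S)$, where $w$ is a vector and $S$ a symmetric matrix. Thus $\|W\|^2=\|w\|^2+\lambda\|S\|^2$. The Gaussian stays fixed until $\|W\|$ reaches a threshold. We call the stretch between two updates an *epoch*.

Within an epoch, samples come from requests of sizes $b=1,2,4,\dots$, each issued when the previous one is used up. A request of size $b$ has spacing $\lceil n/(K_nb)\rceil$ and resting action $z$. Samples left over at the end of an epoch are discarded. The spacing prevents a poor Gaussian, which needs few samples, from being played throughout a long wait.

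> **Algorithm 1: Delayed Lazy Newton**
>
> **Input:** initial budget $n_0$; resting action $z\in\mathcal A$.
>
> For $n=n_0,2n_0,4n_0,\dots$:
>
> 1. Set $\mu=0$, $A=(4/\lambda)I$ and $W=0$.
> 2. For $i=1,\dots,n$:
>    - Take the next sample $(X_i,Y_i)$ from $P_i=\mathcal N(\mu,A^{-1})$, and put $Z_i=A^{1/2}(X_i-\mu)$.
>    - Add $\eta Y_iZ_i$ to $w$, and add $\eta Y_i(Z_iZ_i^\top-I)$ to $S$.
>    - If $1/(8\ell)\le\|W\|\le1$ and this run has made fewer than $d^2\ell^{11}$ updates, replace $(\mu,A)$ by $(\mu^+,A^+)$ and set $W=0$.
> 3. Set $z=\frac1n\sum_{i}\Pi X_i$.

To define the update, let $\tilde A=A^{1/2}(I+\frac\lambda4S)A^{1/2}$. Obtain $A^+$ from $\tilde A$ by raising every eigenvalue below $4/\lambda$ to $4/\lambda$. Let $\mu^+$ be the projection of $\mu-(A^+)^{-1}A^{1/2}w$ onto $\mathcal A$ in the norm $\|x\|_{A^+}=(x^\top A^+x)^{1/2}$.

**Theorem 1 (Regret Bound for Delayed Lazy Newton).** *With $n_0=1$ and $z=0$, Algorithm 1 satisfies, for all $T\ge1$ and $p\in(0,1]$,*

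$$\mathbb E R(T)\le \frac Cp\,d^{3/2}\sqrt T\log^8(dT)+C\,d^2\log^{13}(d)\,Q(p).$$

**Remark 2.** The algorithm knows neither $T$ nor $p$, so the bound may be minimized over $p$. It therefore covers delays of infinite mean and lost feedback. Without delay, it gives the known rate $\tilde O(d^{3/2}\sqrt T)$.

The proof is in Appendix A. The factor $d^2$ comes from the early runs, which wait about $d^2$ times at a poor resting action. The next section finds a good resting action first.

## 5 The Optimal Cost of Delay: Delayed Phased Tube Search

Fix a parameter $k\in[1,d]$. For $m=1,\dots,M$, where $M=\lceil3\log_2d\rceil$, put

$$r_m=2^{-m},\qquad \sigma_m=\frac{r_m}{8\sqrt d},\qquad \rho_m=\sigma_m\sqrt k,\qquad \xi_m=\frac{r_m\rho_m}{48},$$

$$N_m=\Big\lceil\min\{65\,r_m^{-2},\ 5\,\rho_m^{-2/3}\}\Big\rceil .$$

Phase $m$ turns a $2r_m$-optimal action into an $r_m$-optimal one using $N_m$ requests. It works with the smoothed loss $G_m(x)=\mathbb E F(x+\sigma_mZ)$, where $Z$ is a standard Gaussian vector.

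**Learning a Tube:** Gaussian samples centered at one point can be reweighted to evaluate $G_m$ at distance $O(\rho_m)$ from it. This multiplies the variance by $e^{O(k)}$. One request of size $b_*=\lceil Ce^{9k}d^{35/2}\log d\rceil$ therefore yields a convex model of $G_m$ on a whole tube around a segment. Lemma 15 specifies the sampling distribution and the model.

**Descent and Anchor Steps:** The segment joins the current point $x_i$ to an anchor $v_i$. We minimize the model over the tube and examine its slope at the minimizer. A large slope means that the loss has fallen substantially. A small slope lets the anchor take a long step toward $x^*$. Since the tube contains the entire segment, the line search of accelerated methods needs no extra wait.

> **Algorithm 2: Delayed Phased Tube Search (DPTS)**
>
> **Input:** $k\in[1,d]$. **Initialization:** $z_0=0$.
>
> For $m=1,\dots,M$:
>
> 1. Set $x_0=z_{m-1}$ and $v_0=0$.
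> 2. For $i=0,\dots,N_m-1$:
>    - Make one request of size $b_*$, spacing $2^m$ and resting action $z_{m-1}$. Use it to build a model $\hat G$ of $G_m$ on $[x_i,v_i]+2\rho_m\mathcal A$.
>    - Let $x_{i+1}$ minimize $\hat G$ on the tube $\mathcal U=[x_i,v_i]+\rho_m\mathcal A$.
>    - Choose $g_i\in\partial\hat G(x_{i+1})$ with $\langle g_i,u-x_{i+1}\rangle\ge0$ for all $u\in\mathcal U$.
>    - Set $v_{i+1}=\Pi\big(v_i-r_mg_i/(4\|g_i\|^2)\big)$, or $v_{i+1}=v_i$ if $g_i=0$.
> 3. Set $z_m=\Pi x_{N_m}$.
>
> Then run Algorithm 1 with $n_0=d^8$ and $z=z_M$.

The subgradient $g_i$ exists by first-order optimality.

**Theorem 3 (Regret Bound of Delayed Phased Tube Search).** *For every $k\in[1,d]$, $T\ge1$ and $p\in(0,1]$, Algorithm 2 satisfies*

$$\mathbb E R(T)\le \frac Cp\Big(d^{3/2}\sqrt T\log^8(dT)+d^{20}e^{9k}\Big)+C\Big(\frac dk\Big)^{1/4}Q(p).$$

The proof is in Appendix B.

**Remark 4.** Taking $k=\lceil\log d\rceil$ and $p=1/2$ gives the bound in the abstract. Taking $k=d$ gives the delay term $O(Q(p))$ at a cost exponential in $d$, as with covering methods. The exponent $1/4$ arises because the waits in phase $m$ cost about

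$$r_mN_m\,Q(p)\approx\min\{r_m^{-1},\,(r_md/k)^{1/3}\}\,Q(p).$$

These costs decay geometrically on both sides of $r_m=(k/d)^{1/4}$.

## 6 Lower Bound

We now show that this trade-off is optimal, even when the delay is fixed and known.

**Theorem 5.** *Let every delay equal $\tau$, where $1\le\tau\le T$. For every algorithm and every noise law, including zero noise, there is a convex $1$-Lipschitz $f:\mathcal A\to[0,1]$ such that*

$$\mathbb E R(T)\ge c\,\min\Big\{\sqrt{\tau T},\ \tau\Big(1+\frac d{\log(d\tau)}\Big)^{1/4}\Big\}.$$

The hard loss hides about $\sqrt{d/\log(d\tau)}$ orthogonal directions and reveals at most one in every $\tau$ rounds. Combining the upper and lower bounds gives the minimax regret when the delay is long.

**Corollary 6.** *For a fixed delay $\tau\ge d^{40}$ and a horizon $\tau\le T\le\tau^{1.9}$, the minimax expected regret is*

$$\Theta\Big(\min\Big\{\sqrt{\tau T},\ \tau\Big(1+\frac d{\log\tau}\Big)^{1/4}\Big\}\Big).$$

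Both results are proved in Appendix C.

**Remark 7.** Suppose that an algorithm guarantees $\mathbb ER(T)\le aT^{3/4}+B\tau$ for all $T$ and all fixed delays $\tau$, with $a\ge1$. This includes every guarantee with a $\tilde O(\sqrt T)$ leading term. Take $\tau=\lceil(2a/c)^4d^3\rceil$ and $T=d\tau$, where $c\le1$ is the constant of Theorem 5. Then $aT^{3/4}\le c\tau/2$, and the theorem forces

$$B=\Omega\big((1+d/\log(da))^{1/4}\big).$$

Theorem 3 gives $a=Cd^{20}e^{9k}$ and $B=C(d/k)^{1/4}$. Its coefficient is therefore optimal up to a constant for every $k$ between $\max\{1,\log d\}$ and $d$.

## 7 Conclusion

Delay has an additive, horizon-free cost in stochastic convex bandits. Among guarantees whose other terms are $\mathrm{poly}(d)\,\tilde O(\sqrt T)$, the optimal coefficient is $\Theta((d/\log d)^{1/4})$. A constant coefficient requires an exponential dependence on $d$ elsewhere in the bound. This separates convex from linear bandits under independent delays.

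**Limitation:** The results are for the Euclidean ball, and they are theoretical. We have not optimized the term $d^{20}$, the logarithms or the dependence on $p$. The tube models use exponentially large nets, so DPTS is not a polynomial-time algorithm. We also do not determine the optimal power of $d$ in the $\sqrt T$ term.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- A. Agarwal, D. Foster, D. Hsu, S. Kakade, A. Rakhlin. Stochastic convex optimization with bandit feedback. NeurIPS, 2011.
- A. Bakhtiari, K. Jamieson, T. Lattimore, L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.
- S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford. Complexity of highly parallel non-smooth convex optimization. NeurIPS, 2019.
- S. Bubeck, Y. T. Lee, R. Eldan. Kernel-based methods for bandit convex optimization. STOC, 2017.
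- D. Burkholder. Sharp inequalities for martingales and stochastic integrals. Astérisque, 1988.
- Y. Carmon et al. Acceleration with a ball optimization oracle. NeurIPS, 2020.
- J. Duchi, P. Bartlett, M. Wainwright. Randomized smoothing for stochastic optimization. SIAM J. Optim., 2012.
- H. Fokkema, D. van der Hoeven, T. Lattimore, J. Mayo. Online Newton method for bandit convex optimisation. COLT, 2024.
- N. Haghtalab, T. Lykouris, S. Nietert, A. Wei. Learning in Stackelberg games with non-myopic agents. EC, 2022.
- P. Joulani, A. György, C. Szepesvári. Online learning under delayed feedback. ICML, 2013.
- T. Lancewicki, S. Segal, T. Koren, Y. Mansour. Stochastic multi-armed bandits with unrestricted delay distributions. ICML, 2021.
- T. Lattimore, A. György. A second-order method for stochastic bandit convex optimisation. COLT, 2023.
- Y. Liu, Y. Chen, L. Huang. Lipschitz bandits with arbitrary feedback delays. arXiv:2608.15036, 2026.
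- Z. Liu, Y. Kang, T. C. M. Lee. Lipschitz bandits with stochastic delayed feedback. arXiv:2510.00309, 2025.
- A. Nemirovski. On parallel complexity of nonsmooth convex optimization. J. Complexity, 1994.
- A. Ryabchenko, I. Attias, D. Roy. A reduction from delayed to immediate feedback for online convex optimization with improved guarantees. arXiv:2602.02634, 2026.
- O. Schlisselberg, M. Zhang, Y. Mansour. Near-optimal stochastic linear bandits with delay. arXiv:2606.16656, 2026.
- Y. Wan, C. Yao, M. Song, L. Zhang. Improved regret for bandit convex optimization with delayed feedback. arXiv:2402.09152, 2024.
- Y. Yang et al. A reduction-based framework for sequential decision making with delayed feedback. NeurIPS, 2023.

## A Analysis of Delayed Lazy Newton Algorithm

*Proof sketch.* Requests supply independent samples, so a run can first be analyzed without delay. One potential function bounds both the regret of these samples and the number of updates. Each wait is then charged at the accuracy of the previous run.

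In Appendices A and B, fix $p$ with $Q=Q(p)<\infty$, since otherwise there is nothing to prove. We let the game continue past round $T$ when convenient, which can only increase regret.

### A.1 Some Useful Lemmas

**Lemma 8.** *The function $F$ is convex and $2$-Lipschitz, equals $f$ on $\mathcal A$, and satisfies*

$$f(\Pi x)+s(x)-1\le F(x)\le2s(x)-1 .$$

*Proof.* The equality on $\mathcal A$ is immediate, and the inequalities follow from $0\le f\le1$.

The function $(x,t)\mapsto tf(x/t)+t-1$ is a perspective plus an affine function. It is therefore jointly convex on the convex set $\{t\ge s(x)\}$. It is nondecreasing in $t$, because for $t'>t\ge s(x)$,

$$t'f(x/t')-tf(x/t)\ge-t\|x\|(1/t-1/t')\ge-(t'-t).$$

So $F$ is its minimum over $t$, and is convex. Finally, $F(x)\le2\|x\|+1$ everywhere, which forces every subgradient to have norm at most $2$. ∎

**Lemma 9.** *Conditionally on the past, a request returns $b$ i.i.d. pairs $(X,Y)$ with $X\sim P$ and $Y=F(X)+s(X)\epsilon$. Its expected regret is at most*

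$$(b/p+Q/h)\,\big(\Delta(P)+(h-1)\Delta(z)\big).$$

*Proof.* The returned indices and the number of slots depend only on the delays of the request's queries. These delays are independent of the query points and noises, which proves the first claim.

The $b$-th query with delay at most $Q$ has expected index at most $b/p$. The request ends at most $Q/h$ slots after that query. Each slot has expected regret $\Delta(P)+(h-1)\Delta(z)$, independently of the number of slots. ∎

Now fix a run with budget $n\ge d^3\ell^{16}$. We take $C_0$ large enough that $\ell$ exceeds each universal constant needed below. Let $\mathbb E_i$ denote expectation conditional on the first $i-1$ processed samples. For the current $(\mu,A)$, define

$$u=A^{1/2}(x^*-\mu),\qquad \psi(x)=F(\mu+A^{-1/2}x)-f^*,\qquad D=d\ell^4=\frac1{\lambda\ell},$$

and, for a standard Gaussian $Z$,

$$\Gamma=\mathbb E\psi(Z),\qquad g=\mathbb E[\psi(Z)Z],\qquad H=\mathbb E[\psi(Z)(ZZ^\top-I)].$$

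Write $\Gamma_i$ for the value of $\Gamma$ at sample $i$. By Lemma 8, $\Delta(P_i)\le\Gamma_i$.

The function $\psi$ is convex and nonnegative, and $\psi(u)=0$. Since $A\succeq(4/\lambda)I$, it is $\sqrt\lambda$-Lipschitz. As $\psi(0)\le1$, we get $\Gamma\le\|\psi(Z)\|_{L^2}\le2$. The matrix $H$ is the Hessian at $0$ of the convex function $x\mapsto\mathbb E\psi(x+Z)$, so $H\succeq0$. Finally, $\mathbb E_i[Y_iZ_i]=g$ and $\mathbb E_i[Y_i(Z_iZ_i^\top-I)]=H$.

**Lemma 10.** *If $\|u\|\le D$, then*

$$\langle g,u\rangle+\tfrac\lambda8u^\top Hu-2\operatorname{tr}H\le-\Gamma+1/n .$$

*Proof.* It suffices to prove the inequality for smooth convex $1$-Lipschitz $\psi$ with bounded Hessian $\Psi=\nabla^2\psi$, with $\psi(u)$ added to the right side. Mollification then gives the claim. Gaussian integration by parts gives $g=\mathbb E\nabla\psi(Z)$ and $H=\mathbb E\Psi(Z)$.

Put $\chi(t)=\mathbb E\psi((1-t)Z+tu)$ for $0\le t\le\lambda$. By convexity and integration by parts,

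$$\chi(\lambda)-\chi(0)\le\lambda(\psi(u)-\Gamma),\qquad \chi'(0)=\langle g,u\rangle-\operatorname{tr}H. \tag{1}$$

Let $\varphi_t$ be the density of $(1-t)Z+tu$, and let

$$E=\{x:\|x\|^2\le d\ell,\ \langle x,u\rangle\ge-\sqrt\ell\,\|u\|\}.$$

For $x\in E$,

$$\log\frac{\varphi_t(x)}{\varphi_0(x)}\ge\frac{-2t\|x\|^2+2t\langle x,u\rangle-t^2\|u\|^2}{2(1-t)^2}\ge-\big(2\ell^{-4}+2\ell^{-1/2}+\ell^{-2}\big)\ge-\log2 .$$

Also on $E$, since $\Psi\succeq0$, we have $(u-x)^\top\Psi(x)(u-x)\ge\frac12u^\top\Psi(x)u-d\ell\operatorname{tr}\Psi(x)$. Therefore

$$\begin{aligned}\chi''(t)&=(1-t)^{-2}\int(u-x)^\top\Psi(x)(u-x)\,\varphi_t(x)\,dx\\&\ge\frac14u^\top Hu-\frac{d\ell}2\operatorname{tr}H-\frac{\|u\|^2}4\int_{E^c}\operatorname{tr}\Psi\;\varphi_0 .\end{aligned}\tag{2}$$

We bound the last integral. Where the first condition in $E$ fails, $\varphi_0$ is at most $2^{d/2}e^{-d\ell/4}\le2e^{-\ell/2}$ times the density of $\mathcal N(0,2I)$. Where the second fails, $\varphi_0$ is at most $e^{-\ell/2}$ times the density of $\mathcal N(-\sqrt\ell\,u/\|u\|,I)$. Under either Gaussian, integration by parts bounds the mean of $\operatorname{tr}\Psi$ by $\sqrt d$. The integral is thus at most $3\sqrt d\,e^{-\ell/2}$.

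Taylor's formula, with (1) and (2), now gives

$$\langle g,u\rangle+\frac\lambda8u^\top Hu-\Big(1+\frac{\lambda d\ell}4\Big)\operatorname{tr}H\le\psi(u)-\Gamma+\frac38\lambda D^2\sqrt d\,e^{-\ell/2}.$$

Here $\lambda d\ell\le1$, and the last term is at most $1/n$. ∎

We track three sequences:

$$V_i=Y_i\big(Z_i,\ \sqrt\lambda(Z_iZ_i^\top-I)\big),\qquad \zeta_i=Y_i\Big(\frac{Z_i^\top AZ_i}{\operatorname{tr}A}-1\Big),$$

$$U_i=\mathbb 1\{\|u\|\le D\}\;Y_i\Big[\langle Z_i,u\rangle+\frac\lambda8\big(\langle Z_i,u\rangle^2-\|u\|^2\big)-2\big(\|Z_i\|^2-d\big)\Big].$$

The cache is $\eta$ times the sum of the $V_i$ over the current epoch.

**Lemma 11.** *The conditional means satisfy*

$$\mathbb E_iU_i\le-\Gamma_i+1/n\ \text{ if }\|u\|\le D,\qquad \|\mathbb E_iV_i\|\le\ell\,\Gamma_i+1/n,\qquad \mathbb E_i\zeta_i\le2/\sqrt{\operatorname{tr}A}.$$

*Moreover, there is a clean event $\mathcal E$ of probability at least $1-1/n$ on which, for every interval $J\subseteq[n]$ and each of the sequences $\Xi_i=V_i/\sqrt d$, $U_i/D$, $\zeta_i$,*

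$$\Big\|\sum_{i\in J}(\Xi_i-\mathbb E_i\Xi_i)\Big\|\le\ell^3\sqrt{|J|}.$$

*Proof.* The first bound is Lemma 10.

For the second, fix a unit vector $a$ and split according to whether $|\langle Z,a\rangle|\le\sqrt\ell$. Using $\psi\ge0$ and Hölder's inequality,

$$\langle g,a\rangle\le\sqrt\ell\,\Gamma+Ce^{-\ell/8},\qquad 0\le a^\top Ha\le\ell\,\Gamma+Ce^{-\ell/8}.$$

Since $\lambda d\le1/\ell$, it follows that $\|g\|+\sqrt\lambda\|H\|\le2\sqrt\ell\,\Gamma+Ce^{-\ell/8}\le\ell\Gamma+1/n$.

For the third, integration by parts gives

$$\operatorname{tr}(AH)=\mathbb E\big\langle\nabla F(\mu+A^{-1/2}Z),A^{1/2}Z\big\rangle\le2\sqrt{\operatorname{tr}A}.$$

We turn to concentration. We have $|Y_i|\le(1+\sqrt\lambda\|Z_i\|)(2+|\epsilon|)$, so $\|Y_i\|_{L^{2\ell}}\le C\sqrt\ell$. By Gaussian moment bounds, the factor multiplying $Y_i$ in each $\Xi_i$ has conditional $L^{2\ell}$ norm at most $C\ell$. Hence $\|\Xi_i\|_{L^\ell}\le C\ell^{3/2}$.

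Burkholder's (1988) inequality, followed by Minkowski's, says that martingale differences $M_i$ in a Hilbert space satisfy

$$\Big\|\sum_i M_i\Big\|_{L^q}\le(q-1)\Big(\sum_i\|M_i\|_{L^q}^2\Big)^{1/2}\qquad(q\ge2).$$

Each centered sum therefore has $L^\ell$ norm at most $C\ell^{5/2}\sqrt{|J|}$. By Markov's inequality, it exceeds $\ell^3\sqrt{|J|}$ with probability at most $e^{-\ell}$. A union bound over at most $3n^2$ sums finishes the proof. ∎

**Lemma 12.** *Let $\Phi=\frac12\|u\|^2-\frac8\lambda\log\det(\lambda A/4)$. Suppose that an epoch with index set $J$ has $\|u\|\le D$ and ends with $\|W\|\le1$. Then applying the update gives*

$$\Phi^+-\Phi\le\eta\sum_{i\in J}U_i+\|W\|^2 .$$

*Proof.* We have $\|\frac\lambda4S\|\le\frac12$, so $A^+\succeq\tilde A\succeq A/2$. Projection does not increase the $A^+$-distance to $x^*$, and $\|x^*-\mu\|\le2$. Thus

$$\begin{aligned}\tfrac12\|u^+\|^2&\le\tfrac12\|x^*-\mu\|_{A^+}^2+\langle w,u\rangle+\|w\|^2\\&\le\tfrac12\|u\|^2+\tfrac\lambda8u^\top Su+2\operatorname{tr}(A^+-\tilde A)+\langle w,u\rangle+\|w\|^2 .\end{aligned}$$

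Apply $\log(1+x)\ge x-x^2$, valid for $|x|\le\frac12$, to the eigenvalues of $\frac\lambda4S$. Apply $\log(y/x)\ge(y-x)/y$, with $y=4/\lambda$, to the raised eigenvalues. This gives

$$\tfrac8\lambda(\log\det A^+-\log\det A)\ge2\operatorname{tr}S-\tfrac\lambda2\|S\|^2+2\operatorname{tr}(A^+-\tilde A).$$

Subtract the two bounds, and note that $\langle w,u\rangle+\frac\lambda8u^\top Su-2\operatorname{tr}S=\eta\sum_{i\in J}U_i$. ∎

**Lemma 13.** *For every budget $n\ge1$,*

$$\mathbb E\Big[\frac1n\sum_{i=1}^n\Delta(P_i)\Big]\le\alpha_n:=\min\big\{1,\ 2d^{3/2}\ell_n^8/\sqrt n\big\}.$$

*Proof.* If $n<d^3\ell^{16}$, then $\alpha_n=1$ and the claim is trivial. Otherwise, work on $\mathcal E$.

*Step 1: the trace stays polynomial.* Initially $\operatorname{tr}A=4d/\lambda\le n$. Any update with $\|W\|\le1$, at the end of an epoch $J$, satisfies

$$\operatorname{tr}A^+\le\Big(1+\frac{\lambda\eta}4\sum_{i\in J}\zeta_i\Big)\operatorname{tr}A+n\le\tfrac32\operatorname{tr}A+n .$$

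Consider a maximal sequence of consecutive epochs with $\operatorname{tr}A\ge n^2$. Its first trace is at most $3n^2$. By the first inequality and Lemma 11, over any initial part of the sequence, $\log\operatorname{tr}A$ increases by at most

$$\frac{\lambda\eta}4\big(\ell^3\sqrt n+2\big)+1\le2 .$$

So $\operatorname{tr}A\le3e^2n^2$ after every such update, and hence $\log\det(\lambda A/4)\le d\ell$.

*Step 2: the cache is paid for by regret and noise.* Lemma 11 gives $\eta\|V_i\|\le2\ell^3d/\sqrt n\le1/(8\ell)$. An epoch $J$ that begins before the update cap is reached therefore ends with $\|W\|\le1/(4\ell)$. The same lemma gives $\|W\|\le\beta_1+\beta_2$, where

$$\beta_1=\ell\eta\sum_{i\in J}\Gamma_i,\qquad \beta_2=2\eta\ell^3\sqrt{d|J|}.$$

Multiply by $\|W\|$ and use $\|W\|\beta_2\le\frac12\|W\|^2+\frac12\beta_2^2$. We obtain

$$\|W\|^2\le2\|W\|\beta_1+\beta_2^2\le\frac\eta2\sum_{i\in J}\Gamma_i+\frac{4d^2\ell^6|J|}n. \tag{3}$$

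*Step 3: induction over epochs.* Suppose that each of the first $j$ epochs begins with $\|u\|\le D$ and before the cap is reached. This holds for $j=1$. If epoch $j$ ends the run without an update, apply one for the purpose of the analysis.

Initially $\Phi\le2/\lambda=2D\ell$. Sum Lemma 12 over the $j$ epochs, and use Lemma 11, (3) and Step 1. With $i$ ranging over these epochs,

$$\frac12\|u^+\|^2+\frac\eta2\sum_i\Gamma_i\le2D\ell+8Dd\ell^2+\eta+\ell^3D\sqrt d+4d^2\ell^6\le\frac{D^2}2. \tag{4}$$

Hence $\|u^+\|\le D$. By (3) and (4), the values of $\|W\|^2$ at the ends of these epochs sum to less than $D^2$. Each actual update contributes at least $1/(64\ell^2)$ to this sum. So fewer than $64d^2\ell^{10}\le d^2\ell^{11}$ updates have occurred, and the induction continues.

Applied to the last epoch, (4) gives $\sum_{i\le n}\Gamma_i\le D^2/\eta=d^{3/2}\ell^8\sqrt n$. Off $\mathcal E$ we use $\Delta(P_i)\le1$, which adds at most $1/n$ to the expected average. ∎

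**Lemma 14.** *A run with budget $n$ and resting action $z$ has expected regret at most*

$$(n/p+K_nQ)\,\big(2\alpha_n+\mathbb E\Delta(z)\big).$$

*The resting action that it outputs has expected gap at most $\alpha_n$.*

*Proof.* The second claim follows from Lemma 13 and the convexity of $f$.

A run makes at most $(d^2\ell^{11}+1)(1+\log_2n)\le K_n$ requests. A request of size $b$ has $1/h\le K_nb/n$ and $b(h-1)\le n/K_n$. By Lemma 9, its conditional expected regret is at most

$$\Big(\frac np+K_nQ\Big)\Big(\frac{b\,\Delta(P)}n+\frac{\Delta(z)}{K_n}\Big).$$

Because the sizes double, an epoch requests at most twice as many samples as it processes. The sum of $b\,\Delta(P)$ over all requests is thus at most $2\sum_i\Delta(P_i)$. Take expectations and apply Lemma 13. ∎

### A.2 Proof of Theorem 1

A run with budget $n$ lasts at least $n$ rounds. Every run begun by round $T$ therefore has $n\le\bar n:=\max\{n_0,2T\}$. Since $\alpha_{n/2}\le2\alpha_n$, Lemma 14 gives, for any input $(n_0,z)$,

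$$\mathbb ER(T)\le\Big(\frac{n_0}p+K_{n_0}Q\Big)\mathbb E\Delta(z)+\frac4p\sum_{n\le\bar n}n\alpha_n+4Q\sum_nK_n\alpha_n, \tag{5}$$

where $n$ ranges over $n_0,2n_0,4n_0,\dots$. Summing geometrically,

$$\sum_{n\le\bar n}n\alpha_n\le Cd^{3/2}\sqrt{\bar n}\,\log^8(d\bar n),\qquad \sum_{n\ge d^8}K_n\alpha_n\le\sum_{n\ge d^8}\frac{2d^{7/2}\ell_n^{20}}{\sqrt n}\le C. \tag{6}$$

When $n_0=1$, there are $O(\log d)$ budgets below $d^8$, and each has $K_n\le Cd^2\log^{12}d$. Substituting in (5) proves the theorem. ∎

## B Analysis of Delayed Phased Tube Search

*Proof sketch.* One request learns a tube. If a phase fails to halve the error, the descent steps bound $\sum_i\|g_i\|$ and the anchor steps bound $\sum_i\|g_i\|^{-2}$. These bounds are incompatible with the length of the phase. We drop the index $m$ when it is fixed.

### B.1 Some Useful Lemmas

Whatever the models are, $\|v_i\|\le1$ and $\|x_i\|\le1+N\rho\le7$, because $N\le6/\rho$. We also have $1/r_m\le2d^3$ and $1/\rho_m\le16d^{7/2}$. The total number of requests in the $M$ phases is therefore

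$$N_{\rm tot}=\sum_mN_m\le Cd^{7/3}.$$

**Lemma 15.** *One request of size $b_*$ yields a convex $2$-Lipschitz function $\hat G$ on $\mathbb R^d$ such that, with conditional probability at least $1-d^{-3}/N_{\rm tot}$, we have $|\hat G-G|\le\xi$ on $\mathcal U^+=[x_i,v_i]+2\rho\mathcal A$.*

*Proof.* Choose $L\le C/\rho$ points $c_j$ on the segment so that every point of the segment is within $\rho$ of one of them. Let $\phi$ be the density of $\mathcal N(0,\sigma^2I)$. The request samples from the density $q=\frac1L\sum_j\phi(\cdot-c_j)$.

For $u\in\mathcal U^+$, the variable $Y\phi(X-u)/q(X)$ has mean $G(u)$. Choose $j$ with $\|u-c_j\|\le3\rho$. Then

$$\frac{\phi(x-u)^2}{q(x)}\le L\,\frac{\phi(x-u)^2}{\phi(x-c_j)}=L\,e^{\|u-c_j\|^2/\sigma^2}\phi(x-2u+c_j)\le L\,e^{9k}\phi(x-2u+c_j).$$

We have $\mathbb E[Y^2\mid X]\le Cs(X)^2$, $\|2u-c_j\|\le C$ and $\sigma^2d\le1$. So the variable has second moment at most $CLe^{9k}$.

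For i.i.d. variables of variance at most $V$, the median-of-means estimator has error at most $\varepsilon$ with probability $1-\delta$, given $CV\varepsilon^{-2}\log(2/\delta)$ samples, where $\varepsilon^2\le V$. Apply it with $\varepsilon=\xi/4$ at every point of a $\xi/8$-net of $\mathcal U^+$ with at most $(C/\xi)^d$ points, reusing the same samples. By a union bound, all estimates are accurate with the required probability once the sample size reaches

$$Ce^{9k}\rho^{-3}r^{-2}\,d\log d .$$

This is at most $b_*$ when the constant in $b_*$ is large enough.

Let $\hat G$ be any convex $2$-Lipschitz function within $\xi/4$ of all the estimates, or $\hat G=0$ if none exists. When the estimates are accurate, $G$ is such a function. In that case $|\hat G-G|\le\xi/2$ on the net, and the Lipschitz property gives $|\hat G-G|\le\xi$ on $\mathcal U^+$. ∎

**Lemma 16.** *If $\Delta(z_{m-1})\le2r_m$ and all models in phase $m$ are accurate, then $\Delta(z_m)\le r_m$.*

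*Proof.* Jensen's inequality and Lemma 8 give $F\le G\le F+r/4$. Also $2N\xi\le r/4$.

*Descent.* The tube $\mathcal U$ contains the ball of radius $\rho$ around $x_i$. The choice of $g_i$ thus gives $\langle g_i,x_i-x_{i+1}\rangle\ge\rho\|g_i\|$. By the convexity and accuracy of $\hat G$,

$$G(x_{i+1})\le G(x_i)-\rho\|g_i\|+2\xi. \tag{7}$$

Since $G(x_0)\le f^*+9r/4$ and $G\ge f^*$, summing (7) yields

$$\sum_{i<N}\|g_i\|\le\frac{5r}{2\rho}. \tag{8}$$

It also yields $G(x_i)\le f^*+5r/2$ for all $i$. By Lemma 8, $\|x_i\|\le1+5r/2$, so $\|x_i-x^*\|\le4$.

*Anchor.* Suppose that $\Delta(z_m)>r$. Then $G(x_N)\ge f(\Pi x_N)>f^*+r$. By (7), every $i$ satisfies

$$G(x_i)>f^*+3r/4\ge G(x^*)+r/2 .$$

The point $y=x_{i+1}+\frac\rho4(x^*-x_{i+1})$ lies in $\mathcal U^+$. The convexity of $\hat G$ and of $G$ gives

$$\frac\rho4\langle g_i,x^*-x_{i+1}\rangle\le\hat G(y)-\hat G(x_{i+1})\le\frac\rho4\big(G(x^*)-G(x_{i+1})\big)+2\xi .$$

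Hence $\langle g_i,x_{i+1}-x^*\rangle\ge r/2-8\xi/\rho\ge r/4$, and in particular $g_i\ne0$. Since $v_i\in\mathcal U$, we also get $\langle g_i,v_i-x^*\rangle\ge r/4$. The map $\Pi$ is the Euclidean projection onto $\mathcal A$, so

$$\|v_{i+1}-x^*\|^2\le\|v_i-x^*\|^2-\frac{r^2}{16\|g_i\|^2}.$$

Summing over $i$,

$$\sum_{i<N}\|g_i\|^{-2}\le16/r^2. \tag{9}$$

Since $\|g_i\|\le2$, (9) implies $N\le64r^{-2}$. By Hölder's inequality, (8) and (9) also imply

$$N\le\Big(\sum_i\|g_i\|\Big)^{2/3}\Big(\sum_i\|g_i\|^{-2}\Big)^{1/3}\le(100/\rho^2)^{1/3}<5\rho^{-2/3}.$$

Together, these two bounds contradict the definition of $N$. ∎

### B.2 Proof of Theorem 3

With probability at least $1-d^{-3}$, every model is accurate. Since $\Delta(z_0)\le1$, Lemma 16 gives

$$\mathbb E\Delta(z_m)\le2^{-m}+d^{-3}\le3\cdot2^{-m}\qquad(0\le m\le M).$$

By Lemma 9, a request in phase $m$ has expected regret at most

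$$(b_*/p+r_mQ)\big(1+2^m\,\mathbb E\Delta(z_{m-1})\big)\le7\,(b_*/p+r_mQ). \tag{10}$$

The first terms sum to $7b_*N_{\rm tot}/p\le Cd^{20}e^{9k}/p$.

For the second terms, put $\kappa=d/k\ge1$. Then $5\rho_m^{-2/3}=20\kappa^{1/3}r_m^{-2/3}$, and

$$\sum_mr_mN_m\le1+\sum_{r_m\ge\kappa^{-1/4}}\frac{65}{r_m}+\sum_{r_m<\kappa^{-1/4}}20(\kappa r_m)^{1/3}\le C\kappa^{1/4}.$$

It remains to add the regret of Algorithm 1. Apply (5) with $n_0=d^8$ and $\mathbb E\Delta(z_M)\le2d^{-3}$. Since $K_{n_0}d^{-3}\le C$, the bounds in (6) show that this regret is at most

$$\frac Cp\big(d^{3/2}\sqrt T\log^8(dT)+d^6\big)+CQ .$$

Adding the three contributions proves the theorem. ∎

## C Analysis of Lower Bound

The construction modifies the shielded function of Bubeck et al. (2019). In place of one wall and constant offsets, it uses nested homogeneous walls with decreasing weights.

*Proof of Theorem 5.* No feedback is available for the first $\tau$ decisions. For a unit vector $a$, the gaps of the two losses $(1\pm\langle a,x\rangle)/2$ sum to $1$ at every point. One of them therefore causes expected regret at least $\tau/2$. Put

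$$N=\Big\lfloor\min\Big\{\frac T\tau,\ \frac14\sqrt{\frac d{\log(4\tau d^3)}}\Big\}\Big\rfloor,\qquad \beta=\frac1{2N}\ \text{ when }N\ge2.$$

If $N<2$, the bound $\tau/2$ proves the theorem. Otherwise it suffices to prove a lower bound of $\tau\sqrt N/32$.

*The instance.* Draw a uniformly random orthonormal family $a_1,\dots,a_N$. Define

$$\mathcal C_j=\{y\in\mathcal A:\ \langle y,a_l\rangle=0\text{ for }l<j,\ \ |\langle y,a_l\rangle|\le\beta\text{ for }l\ge j\},$$

$$\omega_j(x)=\max_{y\in\mathcal C_j}\langle y,x\rangle,\qquad \Lambda(x)=\max_{j\le N}\Big\{\langle a_j,x\rangle+\Big(1-\frac jN\Big)\omega_j(x)\Big\}.$$

The sets $\mathcal C_j$ decrease in $j$, so $0\le\omega_N\le\dots\le\omega_1\le\|\cdot\|$. The loss $f=(\Lambda+2)/4$ is convex and $1$-Lipschitz, and maps $\mathcal A$ into $[0,1]$.

At $\bar x=-N^{-1/2}\sum_ja_j$, we have $\omega_j(\bar x)\le\beta\sqrt N$ for all $j$. Hence

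$$\Lambda(\bar x)\le-\frac1{2\sqrt N}. \tag{11}$$

*An auxiliary game.* For $j\le i$, define $\omega_j^{(i)}$ like $\omega_j$, but drop the constraints with $l\ge i$. Let $y_j^{(i)}(x)$ be the maximizer of least norm in this definition. Both depend on the family only through $a_1,\dots,a_{i-1}$. Put

$$\Lambda^{(i)}(x)=\max_{j\le i}\Big\{\langle a_j,x\rangle+\Big(1-\frac jN\Big)\omega_j^{(i)}(x)\Big\}.$$

Split the first $(N-1)\tau$ rounds into blocks $i=1,\dots,N-1$ of length $\tau$. In the auxiliary game, the feedback for block $i$ is generated from $(\Lambda^{(i)}+2)/4$. The noise and the learner's randomness are the same as in the real game.

Because of the delay, the auxiliary actions in block $i$ depend on the family only through $a_1,\dots,a_{i-1}$. Given these vectors, the noise and the learner's randomness, each $a_l$ with $l\ge i$ is uniform on the unit sphere of a subspace of dimension $d'\ge d/2$. For a fixed $y\in\mathcal A$, the spherical cap bound gives

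$$\Pr(|\langle y,a_l\rangle|>\beta)\le2e^{-d'\beta^2/2}\le2e^{-d/(16N^2)}\le\frac1{2\tau d^3}.$$

Take a union bound over at most $\tau N^3$ triples $(t,j,l)$. With probability at least $1/2$, every auxiliary action $x_t$ in every block $i$ satisfies

$$|\langle y_j^{(i)}(x_t),a_l\rangle|\le\beta\qquad\text{for all }j\le i\le l. \tag{12}$$

*The two games agree.* Assume (12), and let $x$ be an auxiliary action in block $i$. For $j\le i$, the relaxed maximizer lies in $\mathcal C_j$, so $\omega_j(x)=\omega_j^{(i)}(x)$.

Let $x^\perp$ be the component of $x$ orthogonal to $a_1,\dots,a_{i-1}$, and put $\nu=\|x^\perp\|$. Then $\omega_i(x)=\nu$ and $x^\perp=\nu\,y_i^{(i)}(x)$. By (12), $|\langle a_l,x\rangle|\le\beta\nu$ for all $l\ge i$. So for $l>i$,

$$\begin{aligned}\langle a_l,x\rangle+\Big(1-\frac lN\Big)\omega_l(x)&\le\beta\nu+\Big(1-\frac{i+1}N\Big)\nu\\&=-\beta\nu+\Big(1-\frac iN\Big)\nu\\&\le\langle a_i,x\rangle+\Big(1-\frac iN\Big)\omega_i(x).\end{aligned}$$

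Thus no term after the $i$-th exceeds the $i$-th, and $\Lambda(x)=\Lambda^{(i)}(x)$. The middle expression is nonnegative because $i\le N-1$, so $\Lambda(x)\ge0$.

By induction over rounds, the real and auxiliary games have the same first $(N-1)\tau$ actions on the event (12). By (11), each of these actions has gap at least $1/(8\sqrt N)$. Averaged over the random family, the expected regret is therefore at least

$$\frac12\cdot\frac{(N-1)\tau}{8\sqrt N}\ge\frac{\tau\sqrt N}{32}.$$

Some fixed family attains this bound. ∎

*Proof of Corollary 6.* The lower bound follows from Theorem 5, since $\log(d\tau)\le2\log\tau$.

For the upper bound, run DPTS with $k=\min\{d,\frac1{18}\log\tau\}\ge1$, and put $\kappa=d/k$. Then $\kappa\le1+18d/\log\tau$ and $d^{20}e^{9k}\le\tau$. Since $T\le\tau^{1.9}$, we also have $d^{3/2}\sqrt T\log^8(dT)\le C\tau$. Theorem 3 with $p=1$ gives

$$\mathbb ER(T)\le C\kappa^{1/4}\tau .$$

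If $T\ge\sqrt\kappa\,\tau$, this is also at most $C\sqrt{\tau T}$, and we are done.

Suppose instead that $T<\sqrt\kappa\,\tau$. Every request lasts more than $\tau$ rounds, so at most $L=\lceil T/\tau\rceil\le2\sqrt d$ requests begin by round $T$. All of them belong to the tube search, because $N_M\ge20d^2$. The values $r_m$ of the first $L$ requests sum to at most

$$\sum_{r_m\ge L^{-1/2}}r_mN_m+L\cdot L^{-1/2}\le C\sqrt L .$$

By (10), $\mathbb ER(T)\le Cd^{20}e^{9k}+C\tau\sqrt L\le C\sqrt{\tau T}$. ∎
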